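# Optimistic policy iteration with and without convergence: A sharp loss bound and a pessimality result

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs soft-greedy optimistic policy iteration is a natural actor-critic method with a forgetting term. Wagner (2013) showed that none of its fixed points can be optimal, apart from the uniform policy. We strengthen this result in two ways. Our first main result bounds the loss of entire runs, convergent or not. For any finite episodic dynamics, any features and almost every reward, the smallest long-run loss at a low temperature $\tau$, over all initializations and interpolation schedules, is $\Theta(\tau^2)$ unless the optimum is semi-uniform. It is $e^{-\Theta(1/\tau)}$ if the optimum is semi-uniform but not uniform. Our second main result shows that, in the worst case, convergence costs almost the whole range of returns. We construct a problem with two observations and two actions in which, at every temperature, the only fixed point is the worst policy. In this problem, natural actor-critic with small steps converges to a global optimum from every other start, whereas weak forgetting preserves convergence if and only if it is summable.

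## 1 Introduction

We study policy iteration with an approximate action value function that is learned from the policy being improved. Under function approximation or partial observability, the best representable policy may be stochastic [20], and hard-greedy improvement may oscillate. The usual remedy is to soften the improvement step. Fixed points then exist [3, 17], and sufficiently soft methods converge [18, 13]. Linear SARSA has also been shown to approach a bounded region [25]. These results do not determine the quality of the policies obtained.

Wagner [22] addressed this question by identifying Gibbs optimistic policy iteration with a forgetful natural actor-critic. He deduced that, under unbiased evaluation, an optimum other than the uniform policy is never a fixed point, and he gave a qualitative version of this statement for fixed points near an optimum. This leaves open how large the loss is, whether a non-convergent run can avoid it, and whether a low enough temperature always produces a good fixed point.

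Later work answers related questions. Maximizers of an entropy-regularized objective have loss $O(\tau)$ [6], and Müller & Cayci [14] give sharp exponential rates in the tabular case. Soft-greedy iteration, however, evaluates the unregularized return, and we will see that it need not have a fixed point near any such maximizer. Young & Sutton [24] exhibit convergence to the worst policy when improvement looks ahead to aliased state values, and Nota & Thomas [16] do so for a mis-discounted gradient. In both cases the improvement direction is biased, and it misleads actor-critic updates too. Our critic estimates the natural gradient without bias, so every failure below is caused by the improvement step.

Section 2 fixes the setting. We then prove lower bounds for whole runs, together with matching upper bounds (Sec. 3). Next we show that all fixed points can be pessimal at all temperatures, with a similar failure for other soft-greedy rules (Sec. 4). Section 5 collects the consequences and the limitations.

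## 2 Background

We consider a finite Markov decision process $(\mathcal S,\mathcal A,\mathcal P,r)$ with a fixed start distribution. Missing transition probability means termination, and every stationary policy is assumed to terminate almost surely from every state. This covers finite-horizon and discounted problems. By compactness, expected episode lengths have a common bound $H$. States that no policy reaches are deleted.

Let $d_\pi(s)$ be the expected number of visits to $s$, and let $\mu_\pi(s,a)=d_\pi(s)\pi(a|s)$ be the *occupancy*. The performance is $J(\pi)=r^\top\mu_\pi$, and $V^\pi,Q^\pi$ are the value functions. The Gibbs class is
$$\pi_\theta(a|s)\propto e^{\theta^\top\phi(s,a)},\qquad\theta\in\mathbb R^n .$$
Without loss of generality, the differences $\psi_{sab}=\phi(s,a)-\phi(s,b)$ span $\mathbb R^n$.

A policy is *optimal* if it attains the maximum $J^\star$ of $J$ over the closure of this class. The *loss* is $\Delta(\theta)=J^\star-J(\theta)$. Adapting [22], we call a policy *semi-uniform* if, in each state that it reaches, its nonzero action probabilities are equal.

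With $z(s,a)=\phi(s,a)-\sum_b\pi_\theta(b|s)\phi(s,b)$, the Fisher matrix and the policy gradient [21] are
$$G(\theta)=\sum_{s,a}\mu\,zz^\top=\tfrac12\sum_{s,a,b}d(s)\pi(a|s)\pi(b|s)\,\psi_{sab}\psi_{sab}^\top,\tag{1}$$
$$\nabla J(\theta)=\sum_{s,a}\mu\,Qz=\tfrac12\sum_{s,a,b}d(s)\pi(a|s)\pi(b|s)\,\big(Q(s,a)-Q(s,b)\big)\psi_{sab}.\tag{2}$$
The on-policy least-squares fit of the advantages by $w^\top z$ is the natural gradient $\eta(\theta)=G(\theta)^{-1}\nabla J(\theta)$ [9, 19]. We write $\langle u,v\rangle_\theta=u^\top G(\theta)v$, with norm $\|\cdot\|_\theta$. The Euclidean norm is $|\cdot|$.

A *run* of optimistic policy iteration is a sequence
$$w_{k+1}=w_k+\kappa_k(\hat w_k-w_k),\qquad\theta_k=w_k/\tau,\tag{3}$$
with a deterministic schedule $\kappa_k\in(0,1]$ and unbiased evaluations, $\mathbb E[\hat w_k\mid\text{past}]=\eta(\theta_k)$. We assume $|w_0|,|\hat w_k|\le B$ for a fixed $B\ge\sup_\theta|\eta(\theta)|$, so that $|w_k|\le B$. The supremum is finite by Lemma 1 below. A run is *exact* if $\hat w_k=\eta(\theta_k)$. We measure a run by
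$$L_N=\frac1{T_N}\sum_{k<N}\kappa_k\,\mathbb E\Delta(\theta_k),\qquad T_N=\sum_{k<N}\kappa_k .$$
For constant $\kappa$, this is the ordinary average loss.

Exact runs are the case $\alpha_k=\kappa_k/\tau$, $\lambda_k=\kappa_k$ of the forgetful natural actor-critic of [22],
$$\theta_{k+1}=\theta_k+\alpha_k\eta(\theta_k)-\lambda_k\theta_k .\tag{4}$$
A *fixed point* is a solution of $\eta(\theta)=\tau\theta$. Since $\eta$ vanishes at an optimum, an optimal fixed point has $\theta=0$. This is the non-optimality theorem of [22].

Let $\mathrm{var}_s(\pi)$ be the variance of $\log\pi(A|s)$ for $A\sim\pi(\cdot|s)$. It is continuous on the closed simplex, and it vanishes exactly when the nonzero probabilities are equal. For Gibbs policies it equals $\sum_a\pi(a|s)(\theta^\top z(s,a))^2$, so
$$\|\theta\|_\theta^2=\sum_sd(s)\,\mathrm{var}_s(\pi_\theta)\le C.\tag{5}$$
Throughout, $c,C,\delta$ are positive constants that may change between occurrences. They depend on the decision process, the features and $B$, but not on $\tau$, $N$ or the run.

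## 3 Systematic loss of entire runs

Optima may lie at infinity, where $G$ degenerates. We therefore begin with estimates that are uniform in $\theta$. Part (i) applies a classical property of weighted least squares [1].

**Lemma 1.** *(i) The field $\eta$ is bounded. (ii) For all $\theta$ and all $|v|\le1$,*
$$|J(\theta+v)-J(\theta)-\langle\eta(\theta),v\rangle_\theta|\le C\|v\|_\theta^2 .$$
*(iii) For all $\theta$, $\|\eta(\theta)\|_\theta^2\le C\Delta(\theta)$.*

*Proof.* (i) By (1) and (2), $\eta$ is a weighted least-squares solution of the equations $\psi_{sab}^\top w=Q(s,a)-Q(s,b)$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the solutions of the nonsingular $n\times n$ subsystems. There are finitely many such matrices, and $Q$ is bounded.

(ii) Let $\pi=\pi_\theta$, let primes refer to $\pi_{\theta+v}$, and put $\zeta_s^2=\sum_a\pi(a|s)(v^\top z(s,a))^2$. Then $\|v\|_\theta^2=\sum_sd(s)\zeta_s^2$. In each state, $\pi'/\pi=e^{v^\top z}/\sum_a\pi e^{v^\top z}$, where $v^\top z$ is bounded and has mean zero. Hence
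$$\sum_a|\pi'-\pi-\pi\,v^\top z|\le C\zeta_s^2,\qquad\sum_a(\pi'-\pi)^2/\pi\le C\zeta_s^2 .\tag{6}$$
Let $Z(s,t)$ be the expected number of visits to $t$ from $s$ under $\pi$. The performance difference identity [10] reads
$$V'(s)-V(s)=\sum_tZ(s,t)\sum_a(\pi'-\pi)(a|t)\,Q'(t,a).$$
Average it over the start distribution and split $Q'=Q+(Q'-Q)$. By (6), the part with $Q$ is $\nabla J^\top v+O(\|v\|_\theta^2)$. By Cauchy–Schwarz, the other part has absolute value at most $C\|v\|_\theta\big(\sum\mu\,(Q'-Q)^2\big)^{1/2}$.

The identity also gives $|V'-V|(s)\le C\sum_tZ(s,t)\zeta_t$. Two applications of Jensen's inequality now yield
$$\sum_{s,a}\mu\,(Q'-Q)^2\le\sum_sd\,(V'-V)^2\le C\sum_{s,t}d(s)Z(s,t)\zeta_t^2 .$$
Finally, $d(s)Z(s,t)\le H\,\mathbb P(\text{reach }s)Z(s,t)\le H\,d(t)$. The last sum is therefore at most $C\|v\|_\theta^2$.

(iii) By (i) and (ii), all sufficiently small $\alpha>0$ satisfy, for every $\theta$,
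$$J(\theta+\alpha\eta)-J(\theta)\ge\tfrac\alpha2\|\eta\|_\theta^2 .\tag{7}$$
The left side is at most $\Delta(\theta)$. $\square$

**Theorem 1.** *Suppose that the uniform policy is not optimal. For every $\tau\in(0,1]$, every run and every $N\ge1$,*
$$L_N\ge m(\tau)\,\big(c\tau^2-CR_N\big),\qquad R_N=\frac{1+\sum_{k<N}\kappa_k^2}{T_N}.$$
*Here $m(\tau)=1$ if no optimal policy is semi-uniform, and $m(\tau)=e^{-C/\tau}$ otherwise. If all optimal policies have the same occupancy, then $R_N$ can be replaced by $T_N^{-2}$.*

*Proof outline.* When the loss is small, the critic is small in the Fisher norm and forgetting dominates the update. In each case we find a bounded quantity that forgetting pushes steadily in one direction. A run must incur loss to push it back.

*Proof.* **Unique optimal occupancy.** Let $\pi^\star$ be optimal, with occupancy $\mu^\star$. By compactness, $\mu_\theta\to\mu^\star$ as $\Delta(\theta)\to0$. Choose a state $s$ reached by $\pi^\star$ and actions with $\pi^\star(a|s)>\pi^\star(b|s)$. If $\pi^\star$ is not semi-uniform, choose them with $\pi^\star(b|s)>0$. Write $\psi=\psi_{sab}$.

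Let $w=\tau\theta$ with $|w|\le B$. If $\Delta(\theta)\le\delta$, then $\psi^\top\theta=\log(\pi(a|s)/\pi(b|s))\ge c$ and $\mu(s,a)\pi(b|s)\ge c\,m(\tau)$. In the semi-uniform case, the second bound uses $\pi(b|s)\ge\pi(a|s)e^{-B|\psi|/\tau}$. By (1) and Lemma 1(iii), $\mu(s,a)\pi(b|s)(\psi^\top\eta)^2\le C\Delta$. Therefore
$$\psi^\top(w-\eta(\theta))\ge c\tau-C\sqrt{\Delta(\theta)/m(\tau)} .\tag{8}$$
The left side is bounded, so (8) also holds for $\Delta>\delta$ after enlarging $C$. By (3),
$$\sum_{k<N}\kappa_k\,\mathbb E[w_k-\eta(\theta_k)]=\mathbb E[w_0-w_N].\tag{9}$$
Averaging (8) and using Jensen's inequality gives $c\tau\le C\sqrt{L_N/m(\tau)}+C/T_N$. Squaring proves the claim.

**No semi-uniform optimum.** For $0\le t<|\mathcal S|$, put $U_t=\mathbb E_\pi\mathrm{var}_{S_t}(\pi)$ and $E_t=\mathbb E_\pi\mathrm{ent}_{S_t}(\pi)$, where $\mathrm{ent}_s$ is the entropy of $\pi(\cdot|s)$. Both integrands are zero after termination. A state reached by $\pi$ can be reached in fewer than $|\mathcal S|$ steps, so $U=\sum_tU_t$ vanishes only at semi-uniform policies. By compactness, there is $u>0$ with $U\ge u$ whenever $\Delta\le\delta$. Thus $U\ge u-C\sqrt\Delta$ everywhere.

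Writing $z_t=z(S_t,A_t)$, differentiation gives
$$v^\top\nabla E_t=-\mathbb E\big[(\theta^\top z_t)(v^\top z_t)\big]+\mathbb E\Big[\mathrm{ent}_{S_t}\sum_{j<t}v^\top z_j\Big].$$
With $\ell=\log|\mathcal A|$, it follows that
$$-\theta^\top\nabla E_t\ge U_t-\ell\sum_{j<t}\sqrt{U_j},\qquad|\eta^\top\nabla E_t|\le C\|\eta\|_\theta\le C\sqrt\Delta .$$
Define weights backward in $t$ by $\Omega_t=\sum_{j>t}\omega_j$ and $\omega_t=1+|\mathcal S|\ell^2\Omega_t^2/(2u)$. For $\Phi=\sum_t\omega_tE_t$, completing squares gives
$$-\theta^\top\nabla\Phi\ge\sum_t\big(\omega_tU_t-\ell\,\Omega_t\sqrt{U_t}\big)\ge U-u/2 .$$
Consequently,
$$(\eta/\tau-\theta)^\top\nabla\Phi\ge u/2-C\sqrt\Delta/\tau\ge u/4-C\Delta/\tau^2 .$$

The function $\Phi$ is a polynomial in the quantities $\pi(a|s)$ and $\pi(a|s)\log\pi(a|s)$. These are bounded together with their first two derivatives in $\theta$, so $\Phi$ and its Hessian are bounded. Since $|\theta_{k+1}-\theta_k|\le2B\kappa_k/\tau$,
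$$\mathbb E[\Phi(\theta_{k+1})-\Phi(\theta_k)]\ge\kappa_k\big(u/4-C\,\mathbb E\Delta(\theta_k)/\tau^2\big)-C\kappa_k^2/\tau^2 .$$
Summing and multiplying by $\tau^2/T_N$ proves the claim.

**The remaining case.** For $|\theta|\le B/\tau$, all weights in (1) are at least $e^{-C/\tau}$. Lemma 1(iii) then gives $|\eta|^2\le e^{C/\tau}\Delta$. By unbiasedness and convexity,
$$\mathbb E|w_{k+1}|^2\le(1-\kappa_k)\mathbb E|w_k|^2+\kappa_k\mathbb E|\eta(\theta_k)|^2+B^2\kappa_k^2 .$$
Hence $T_N^{-1}\sum_{k<N}\kappa_k\mathbb E|w_k|^2\le e^{C/\tau}L_N+CR_N$. Since $J$ is bounded and Lipschitz in $\theta$, we also have $\tau^2\Delta(0)^2\le C\Delta(\theta_k)+C|w_k|^2$. Averaging finishes the proof, because $\Delta(0)>0$. $\square$

A fixed point is a constant run for every schedule, so each fixed point has loss at least $c\,m(\tau)\tau^2$.

To show that these orders are attained, we need a converse of Lemma 1(iii). Generic quadratic growth is familiar from convex optimization [2], and the argument along a definable curve follows Kurdyka [12]. Here both are needed in the Fisher geometry, up to the boundary of the policy class.

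**Lemma 2.** *Fix the dynamics and the features. For Lebesgue-almost every $r$, the optimal occupancy $\mu^\star$ is unique, and there are $\gamma,\delta_0>0$ such that*
$$\sum_{s,a}\big(\sqrt{\mu_\theta(s,a)}-\sqrt{\mu^\star(s,a)}\big)^2\le C\Delta(\theta)\quad\text{for all }\theta,\tag{10}$$
$$\|\eta(\theta)\|_\theta^2\ge\gamma\Delta(\theta)\quad\text{whenever }\Delta(\theta)\le\delta_0 .\tag{11}$$

*Proof.* The function $J^\star(r)=\sup_\theta r^\top\mu_\theta$ is convex and Lipschitz. By Alexandrov's theorem [5, §6.4], it has a second-order expansion at almost every $r$. At such a point, put $\mu^\star=\nabla J^\star(r)$. Then
$$J^\star(r+\xi)\le J^\star(r)+\xi^\top\mu^\star+C|\xi|^2$$
for small $\xi$, and by the Lipschitz property for all $\xi$. Thus $\xi^\top(\mu_\theta-\mu^\star)-C|\xi|^2\le\Delta(\theta)$. Maximizing over $\xi$ gives $|\mu_\theta-\mu^\star|^2\le C\Delta(\theta)$. This proves uniqueness and bounds the terms of (10) with $\mu^\star(s,a)>0$.

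For each coordinate $i=(s,a)$, discard those $r$ that are the largest minimizer of $J^\star$ on the line $r+\mathbb Re_i$. This Borel set meets each such line at most once, so it is null. If $\mu_i^\star=0$, then $r$ minimizes $J^\star$ on that line, and therefore $J^\star(r+\delta e_i)=J^\star(r)$ for some $\delta>0$. It follows that $\delta\mu_\theta(s,a)\le\Delta(\theta)$, which completes (10).

Suppose that (11) fails for all $\gamma,\delta_0$. Then for each $t>0$ there is $\theta(t)$ with $0<\Delta\le t$ and $\|\eta\|_\theta^2<t\Delta$. These conditions are definable in the real exponential field, which is o-minimal [23]. We use two standard properties of such structures [4]:

- A definable family of nonempty sets has a definable selection.
- A definable real function of $t>0$ is $C^1$ and monotone on some interval $(0,t_0)$.

We may thus assume that $\theta(t)$ is $C^1$ and that every coordinate of $\mu=\mu_{\theta(t)}$ is monotone. Since $\dot\theta^\top z(s,a)$ is $\frac{d}{dt}\log\mu(s,a)$ centered under $\pi(\cdot|s)$,
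$$\|\dot\theta\|_\theta^2\le\sum_{s,a}\dot\mu^2/\mu=4\sum_{s,a}\Big(\frac{d}{dt}\sqrt\mu\Big)^2 .$$
Therefore
$$\Big|\frac d{dt}\sqrt\Delta\Big|\le\frac{\|\eta\|_\theta\|\dot\theta\|_\theta}{2\sqrt\Delta}\le\sqrt t\sum_{s,a}\Big|\frac d{dt}\sqrt\mu\Big| .$$
Integrate over $(0,t)$. Monotonicity and (10) give
$$\sqrt\Delta\le\sqrt t\sum_{s,a}|\sqrt\mu-\sqrt{\mu^\star}|\le C\sqrt t\sqrt\Delta,$$
which is impossible for small $t$. $\square$

**Theorem 2.** *Let $r$ be as in Lemma 2. Put $F(\tau)=e^{-c/\tau}$ if the optimum is semi-uniform and $F(\tau)=C\tau^2$ otherwise. There are $\alpha_0,\delta_0,\tau_0>0$ such that the following hold for all $\tau\le\tau_0$.*

*(a) Every exact run with $\Delta(\theta_0)\le\delta_0$ and $\kappa_k\le\alpha_0\tau$ satisfies $\Delta(\theta_N)\le F(\tau)+\delta_0e^{-cT_N/\tau}$.*

*(b) There is a fixed point with loss at most $F(\tau)$.*

*Proof outline.* One step gains a multiple of $\|\eta\|_\theta^2-\tau^2\|\theta\|_\theta^2$, and Lemma 2 controls both terms. An asymptotic fixed point theorem then converts the bound on runs into a fixed point.

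*Proof.* (a) We first show that, for small $\delta_0$ and $\tau$,
$$\tau^2\|\theta\|_\theta^2\le\tfrac\gamma2\big(\Delta(\theta)+F(\tau)\big)\quad\text{whenever }\Delta(\theta)\le\delta_0 .\tag{12}$$
For $F=C\tau^2$, this follows from (5).

Suppose that $\pi^\star$ is semi-uniform. By (10), the states it does not reach contribute at most $C\Delta$ to (5). In a reached state, let $p_s$ be its common nonzero probability, and use $\mathrm{var}_s\le\sum_a\pi\log^2(\pi/p_s)$. The actions in the support of $\pi^\star$ contribute at most $C|\mu-\mu^\star|^2\le C\Delta$. Each other action has $\mu(s,a)\le C\Delta$. Moreover, $p\log^2p\le l^2(p+e^{-l})$ for $p\in(0,1]$ and $l\ge2$, because $p\log^2p$ increases on $(0,e^{-2})$. Altogether,
$$\|\theta\|_\theta^2\le Cl^2(\Delta+e^{-l}).$$
Taking $l=c/\tau$ with $c$ small proves (12).

Now put $\alpha=\kappa_k/\tau$ and apply Lemma 1(ii) to $v=\alpha(\eta-\tau\theta)$, which has $|v|\le2B\alpha$. We have
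$$2\langle\eta,\eta-\tau\theta\rangle_\theta=\|\eta\|_\theta^2-\tau^2\|\theta\|_\theta^2+\|\eta-\tau\theta\|_\theta^2 .$$
For small $\alpha_0$, the last term absorbs the remainder, so the step gains at least $\frac\alpha2(\|\eta\|_\theta^2-\tau^2\|\theta\|_\theta^2)$. By (11) and (12),
$$\Delta(\theta_{k+1})-F\le(1-\gamma\alpha/4)\,(\Delta(\theta_k)-F).$$
If $\gamma\alpha_0\le4$ and $F\le\delta_0$, the run stays in $\{\Delta\le\delta_0\}$, and (a) follows.

(b) We use the following case of Horn's theorem [8]. Let $X_0\subset X_1\subset X_2\subset\mathbb R^n$ be nonempty convex sets, with $X_0,X_2$ compact and $X_1$ open in $X_2$. If $T:X_2\to X_2$ is continuous and $T^j(X_1)\subset X_0$ for all large $j$, then $T$ has a fixed point in $X_0$.

Let $K_\varepsilon$ be the polyhedron defined by
$$\psi_{sab}^\top\theta\le\log\big(\mu^\star(s,a)/\mu^\star(s,b)+\varepsilon\big)\quad\text{for all }s,a,b\text{ with }\mu^\star(s,b)>0 .$$
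Exponentiating and summing over $a$ gives $\pi_\theta(b|s)\ge\pi^\star(b|s)-|\mathcal A|\varepsilon$ for these $(s,b)$. The performance difference identity then gives $\Delta\le C\varepsilon$ on $K_\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le\delta_0$. By (10), $K_{\varepsilon/2}$ contains $\{\Delta\le\delta\}$ for some $\delta>0$.

Let $X_2=\{|\theta|\le B/\tau\}$ and $X_0=X_2\cap K_{\varepsilon/2}$. Let $X_1$ consist of the points of $X_2$ that satisfy the inequalities of $K_\varepsilon$ strictly. For small $\tau$, the set $X_0$ is nonempty, $F(\tau)<\delta$, and $T(\theta)=\theta+\alpha_0(\eta(\theta)-\tau\theta)$ maps $X_2$ into itself. By (a), Horn's theorem applies. Applying (a) to the resulting fixed point bounds its loss by $F(\tau)$. $\square$

**Corollary 1.** *Let $\Lambda(\tau)$ be the infimum of $\liminf_NL_N$ over all runs with $T_N\to\infty$. For almost every reward, as $\tau\to0$,*
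$$\Lambda(\tau)=\begin{cases}\Theta(\tau^2)&\text{if the optimum is not semi-uniform,}\\ e^{-\Theta(1/\tau)}&\text{if it is semi-uniform and the uniform policy is not optimal,}\\ 0&\text{if the uniform policy is optimal.}\end{cases}$$
*If the optimum is attained at $\theta^\star\in\mathbb R^n$, then $\Gamma=-\nabla^2J(\theta^\star)$ is positive definite and, with $G_\star=G(\theta^\star)$,*
$$\Lambda(\tau)=C_\star\tau^2+O(\tau^3),\qquad C_\star=\tfrac12\,\theta^{\star\top}G_\star\Gamma^{-1}G_\star\theta^\star .$$
*The same estimates hold for the smallest loss of a fixed point.*

*Proof.* Fixed points are runs. The first two cases therefore follow from Theorem 1, with $T_N^{-2}$, and Theorem 2(b). In the third case, $\theta=0$ is a fixed point.

If $\theta^\star$ exists, the relations $\psi_{sab}^\top\theta=\log(\mu(s,a)/\mu(s,b))$ recover $\theta$ smoothly from $\mu$ near $\mu^\star$. By (10), $\Gamma$ is then positive definite, and $\Delta$ is bounded away from zero outside each neighborhood of $\theta^\star$. Put $\xi=\theta-\theta^\star$ and $p=\Gamma^{-1}G_\star\theta^\star$. From $G_\star\eta=-\Gamma\xi+O(|\xi|^2)$ we obtain
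$$\Delta(\theta)+\tau p^\top G_\star(\tau\theta-\eta)=C_\star\tau^2+\tfrac12(\xi+\tau p)^\top\Gamma(\xi+\tau p)+O(\tau^3+|\xi+\tau p|^3).$$
For small $\tau$, this is at least $C_\star\tau^2-C\tau^3$ on a fixed neighborhood of $\theta^\star$. Elsewhere in $\{|\theta|\le B/\tau\}$, the left side is at least $\delta-C\tau$, which is larger. Averaging with (9) gives the lower bound. The implicit function theorem provides a fixed point with $\xi=-\tau p+O(\tau^2)$, and its loss is $C_\star\tau^2+O(\tau^3)$. $\square$

These results have three consequences. First, oscillation generically gives no advantage. At an interior optimum, no schedule and no unbiased evaluation noise improves even the leading constant.

Second, the exponential rates of the tabular theory [14] fail on open sets of rewards. For example, two consecutive aliased decisions can give $J=p(1-p)+p/5$, where $p$ is the probability of one action. The optimum $p=3/5$ remains non-semi-uniform under small changes of the rewards.

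Third, the quadratic loss is not specific to the Gibbs rule. Suppose that the optimal occupancy is unique and not semi-uniform. Let the policies $\pi_k$ in the class be chosen by any rule satisfying
$$\pi_k(a|s)-\pi_k(b|s)\le\max(\psi_{sab}^\top w_k,0)/\tau_k,$$
with deterministic $\tau_k\in(0,1]$. This includes annealed Gibbs selection. Small loss again forces $\psi^\top w_k\ge c\tau_k$, so (8) holds with $\tau_k$. Then (9) gives $L_N\ge c\bar\tau_N^2-CT_N^{-2}$, where $\bar\tau_N=T_N^{-1}\sum_{k<N}\kappa_k\tau_k$.

## 4 Pessimality at every temperature

Theorem 2(b) excludes a null set of rewards. We now show that its conclusion can fail completely there.

A *binary problem* is a finite-horizon problem with returns in $[0,1]$, actions $\pm1$, an observation $o(s)\in\{1,2\}$ in each state, and features $\phi(s,a)=a\,e_{o(s)}$. A policy is described by its mean actions $(x,y)\in[-1,1]^2$ at the two observations. For the Gibbs class, $(x,y)=(\tanh\theta_1,\tanh\theta_2)$.

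Polynomials can be encoded by repeated coin flips [11] and by decision problems with imperfect recall [7]. We use the same idea to prescribe the performance and the visit counts independently.

**Lemma 3.** *Let $P,D_1,D_2$ be polynomials with $0<P<1$ and $D_1,D_2>0$ on $[-1,1]^2$. There are a binary problem and $M>0$ such that*
$$J=P,\qquad\eta=\frac1M\Big(\frac{\partial_xP}{D_1},\frac{\partial_yP}{D_2}\Big).$$

*Proof.* Show each observation $m$ times, and let the hidden state record the numbers $i,j$ of actions $+1$. These are independent binomial variables with parameters $p_1=(1+x)/2$ and $p_2=(1+y)/2$.

Given a polynomial $R$, form $\hat R(i,j)$ by replacing each monomial $p_1^kp_2^l$ with $(i)_k(j)_l/((m)_k(m)_l)$, where $(i)_k$ is the falling factorial. For $m$ at least the degree, $\mathbb E\hat R=R$. Also, $\hat R(i,j)$ differs by $O(1/m)$, uniformly, from the value of $R$ at $(p_1,p_2)=(i/m,j/m)$. Fix $m$ so large that $0<\hat P<1$ and $\hat D_o>0$, and then fix $M$ with $M\hat D_o\ge m$ for both $o$.

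Pay $\hat P(i,j)$ at the end of this phase. Then show each observation $o$ a bounded random number of further times, with mean $M\hat D_o(i,j)-m$, paying nothing and ignoring the actions. We have $J=P$, and observation $o$ has $MD_o$ expected visits. Thus $G=M\,\mathrm{diag}\big((1-x^2)D_1,(1-y^2)D_2\big)$, while $\nabla J=\big((1-x^2)\partial_xP,(1-y^2)\partial_yP\big)$. $\square$

**Theorem 3.** *For every $\varepsilon\in(0,1/3)$ there is a binary problem with $J^\star=1-\varepsilon$ and the following properties.*

*(a) For every $\tau>0$, the only fixed point is the uniform policy. It is the unique worst policy in the closure of the class, with $J=\varepsilon$. If the policies of an exact run with $\sum_k\kappa_k=\infty$ converge, they converge to this policy.*

*(b) There are $\alpha_0,\tau_0>0$ such that the following holds for (4) whenever $\theta_0\ne0$, $0<\alpha_k\le\alpha_0$, $\sum_k\alpha_k=\infty$ and $0\le\lambda_k\le\tau_0\alpha_k$. The policies converge if and only if $\sum_k\lambda_k<\infty$, and their limit is then optimal.*

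*The failure of fixed points also extends to other rules.*

*(c) Let $\sigma:\mathbb R\to(-1,1)$ be continuous and strictly increasing, with $\sigma(0)=0$. Replace the Gibbs rule by $(x,y)=(\sigma(w_1/\tau),\sigma(w_2/\tau))$. There is a binary problem with $J^\star=1-\varepsilon$ in which every fixed point $w=\eta$, at every $\tau>0$, has $J<2\varepsilon$.*

*Proof outline.* We place a ring of optimal policies around the uniform policy. Outside the ring, the natural gradient points inward. Inside it, the visit counts turn the natural gradient to one side, so that it is never parallel to $\theta$. Forgetting then produces a drift along the ring that the critic cannot cancel.

*Proof.* **Construction.** Put $\rho^2=x^2+y^2$ and
$$f=\rho^2+\tfrac14xy(x^2-y^2),\qquad D_1=1+\tfrac12xy,\qquad D_2=1-\tfrac12xy .$$
On the square, $|xy(x^2-y^2)|\le\rho^4/4\le\rho^2/2$. Hence
$$\tfrac78\rho^2\le f\le\tfrac98\rho^2<3,\qquad xf_x+yf_y\ge\tfrac32\rho^2 .\tag{13}$$
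For a function $g$, define
$$W_g=f_yD_1\,g(x)-f_xD_2\,g(y).$$
Substituting $f_x=2x+(3x^2y-y^3)/4$, $f_y=2y+(x^3-3xy^2)/4$ and $\operatorname{artanh}x=x+x^3/3+O(x^5)$ gives
$$W_{\mathrm{id}}=\tfrac14\rho^4+O(\rho^6),\qquad W_{\operatorname{artanh}}=\tfrac14\rho^4+\tfrac23xy(x^2-y^2)+O(\rho^6)\ge\tfrac1{12}\rho^4-O(\rho^6).$$
Choose $\rho_0\in(0,1)$ so that both are positive for $0<\rho\le\rho_0$. Choose an integer $q$ with $f^\star:=3/(q+1)\le\frac78\rho_0^2$, and set
$$h(t)=\varepsilon+(1-2\varepsilon)\frac{t(3-t)^q}{f^\star(3-f^\star)^q}.$$
On $[0,3)$, $h'(t)$ is a positive constant times $(3-t)^{q-1}(f^\star-t)$. Apply Lemma 3 with $P=h(f)$. Then $J$ attains its minimum $\varepsilon$ only at the origin, and its maximum $1-\varepsilon$ exactly on the *ring* $\{f=f^\star\}$. By (13), $\{f\le f^\star\}\subset\{\rho\le\rho_0\}$. The natural gradient is
$$\eta=h'(f)\,\nu,\qquad\nu=M^{-1}(f_x/D_1,\ f_y/D_2),$$
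and it vanishes only at the origin and on the ring.

**(a)** The origin is a fixed point. Any other fixed point would satisfy $h'(f)\nu=\tau(g(x),g(y))$ with $g=\operatorname{artanh}$. Take the inner product with $(D_1x,D_2y)$. The right side is positive, so (13) forces $h'(f)>0$. Hence $f<f^\star$ and $0<\rho\le\rho_0$. But then
$$\det\big((g(x),g(y)),\,\nu\big)=\frac{W_g}{MD_1D_2}>0,\tag{14}$$
so the two vectors are not parallel, a contradiction.

If the policies of an exact run converge, then the bounded sequence $w_k$ converges. Thus $\sum_k\kappa_k(\eta(\theta_k)-w_k)$ converges. Since $\sum_k\kappa_k=\infty$, the limit is a fixed point.

**(b)** We first establish three facts about (4).

*The iterates are bounded.* On $|x|=1$ we have $xf_x\ge3/2$ and $f>f^\star$, and likewise on $|y|=1$. Hence, once a coordinate of $\theta$ exceeds a fixed threshold in absolute value, the corresponding coordinate of $\eta$ has the opposite sign. If $\alpha_0\tau_0\le1$, the absolute value of that coordinate never exceeds the larger of its initial value and the threshold plus $\alpha_0B$.

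*They do not converge to zero.* Put $\tau_0=h'(0)/M$. Then $\eta(\theta)=2\tau_0\theta+O(|\theta|^3)$, so $|\eta(\theta)|\le C|\theta|$ globally. For small $\alpha_0$, no iterate is therefore zero. Near the origin, $\theta^\top\eta\ge\tau_0|\theta|^2$, which together with $\lambda_k\le\tau_0\alpha_k$ gives $|\theta_{k+1}|\ge|\theta_k|$.

*Near the ring, forgetting controls the gradient steps.* Put $e_k=f(\theta_k)-f^\star$ and $s_k=\theta_{k+1}-\theta_k$, and suppose that both tend to zero. On the compact ring, $h''(f^\star)<0$ and $\nu^\top\nabla_\theta f>0$. For large $k$, the mean value theorem therefore gives
$$e_{k+1}=(1-\alpha_kp_k)e_k+O(\lambda_k),\qquad c\le p_k\le C .$$
If $\alpha_0C\le1$, then $|e_{k+1}|\le(1-c\alpha_k)|e_k|+C\lambda_k$. Hence, for all large $j$ and all $N\ge j$,
$$\sum_{k=j}^N\alpha_k|e_k|\le C\Big(1+\sum_{k=j}^N\lambda_k\Big).\tag{15}$$

Now suppose that $\sum\lambda_k<\infty$. By (7) and the Lipschitz continuity of $J$,
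$$J(\theta_{k+1})\ge J(\theta_k)+\tfrac12\alpha_k\|\eta(\theta_k)\|_{\theta_k}^2-C\lambda_k|\theta_k| .$$
So $J(\theta_k)$ converges, and $\eta(\theta_k)\to0$ along a subsequence. The limit of $J$ is then $\varepsilon$ or $1-\varepsilon$. The first value would force $\theta_k\to0$. Hence $e_k\to0$ and $s_k\to0$. By (15), $\sum|s_k|<\infty$, and $\theta_k$ converges to a point of the ring.

Conversely, suppose that the policies converge. By the first two facts, $\theta_k\to\bar\theta\ne0$. If $\bar\theta$ is off the ring, then $\eta(\bar\theta)$ is nonzero and, by (a), is not a positive multiple of $\bar\theta$. Some linear functional is then positive at both $\eta(\bar\theta)$ and $-\bar\theta$. Its value at $\theta_k$ tends to infinity because $\sum\alpha_k=\infty$, which is impossible.

Thus $\bar\theta$ is on the ring, and (15) applies. Put $\ell(v)=\det(v,\nu(\bar\theta))$. We have $\ell(\bar\theta)>0$ by (14), and $\ell(\nu(\theta_k))\to0$. Therefore
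$$\ell(s_k)\le-\tfrac12\ell(\bar\theta)\lambda_k+o(1)\,\alpha_k|e_k| .$$
For large $j$, summing and using (15) gives
$$\ell(\theta_{N+1}-\theta_j)\le1-\tfrac14\ell(\bar\theta)\sum_{k=j}^N\lambda_k .$$
The left side is bounded, so $\sum\lambda_k<\infty$.

**(c)** Let $g=\sigma^{-1}$, and carry out the construction with $\rho_0$ so small that $I=[-\rho_0,\rho_0]$ lies in the range of $\sigma$. As $\delta\to0$, the function $g(x)(|x|+\delta)/(|g(x)|+\delta)$ tends to $x$ uniformly on $I$. Extend the factor multiplying $g$ to a positive continuous function on $[-1,1]$ and approximate it by a polynomial. This yields polynomials $\chi$, positive on $[-1,1]$, with $\chi g$ arbitrarily close to the identity on $I$.

Choose $\chi$ so that $W_{\chi g}>0$ on the compact set $\{f\le f^\star,\ h(f)\ge2\varepsilon\}$, where $W_{\mathrm{id}}>0$. Apply Lemma 3 with $h(f)$, $D_1\chi(x)$ and $D_2\chi(y)$. As in (a), a nonzero fixed point must satisfy $f<f^\star$ and $W_{\chi g}=0$. It therefore has $J<2\varepsilon$, as does the origin. $\square$

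In the problem of (a) and (b), convergence of (3) and good performance exclude each other in the strongest sense. A convergent exact run with $T_N\to\infty$ has limiting loss $1-2\varepsilon$. Near the ring, on the other hand, both $\Delta$ and $\|\eta\|_\theta^2$ are of order $(f-f^\star)^2$. Thus (11) holds, and the proof of Theorem 2(a) applies. For small $\tau$ and $\kappa/\tau$, exact runs started there have long-run loss $O(\tau^2)$ and never converge.

The example also separates soft-greedy iteration from entropy regularization. A policy maximizing $J$ plus $\tau$ times the expected cumulative entropy has loss at most $\tau H\log|\mathcal A|$. The only soft-greedy fixed point has loss $1-2\varepsilon$, however small $\tau$ is.

## 5 The resulting picture

The table summarizes the results as $\tau\to0$.

| Problem | Best fixed point | Best long-run loss of a run |
|---|---|---|
| Generic reward, uniform optimum | $0$ | $0$ |
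| Generic reward, other semi-uniform optimum | $e^{-\Theta(1/\tau)}$ | $e^{-\Theta(1/\tau)}$ |
| Generic reward, any other optimum | $\Theta(\tau^2)$ | $\Theta(\tau^2)$ |
| Problem of Theorem 3(a, b) | $1-2\varepsilon$, for every $\tau$ | $O(\tau^2)$, without convergence |

The hyperparameter map of [22] places natural actor-critic in the corner where $\kappa$ and $\tau$ vanish together. Theorem 2 shows that, generically, good fixed points exist near this corner. Theorem 3 shows that the limit can also be singular: a whole wedge $\{\tau\le\tau_0,\ \kappa\le\alpha_0\tau\}$ is non-convergent from every nonuniform start, although the corner itself is convergent.

Letting the forgetting tend to zero does not suffice either, as the choice $\alpha_k=\alpha_0$, $\lambda_k=\alpha_0\tau_0/(k+1)$ shows. With annealing, $\theta_k=w_k/\tau_k$, the exact update is (4) with $\alpha_k=\kappa_k/\tau_{k+1}$ and $\lambda_k=1-(1-\kappa_k)\tau_k/\tau_{k+1}$. The schedule $\tau_{k+1}=(1-\kappa_k)\tau_k$ recovers natural policy gradient exactly, as noted by Nanda & Chen [15]. Within the range of Theorem 3(b), only summable departures from this schedule preserve convergence.

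The results have several limitations. The constants depend on the problem, and some are obtained non-constructively. The upper bound for runs is local and uses exact evaluation. When the optimal occupancy is not unique, Theorem 1 is informative only for small or diminishing $\kappa_k$. The critic is the compatible advantage critic. A fit of absolute action values gives the same policies under state aggregation, but for general features it need not equal the natural gradient, and we do not treat it. Finally, the problem of Theorem 3 has a long horizon, and by Theorem 2 its reward is necessarily non-generic.

## References

[1] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 1990.

[2] J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36, 2011.

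[3] D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105, 2000.

[4] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[5] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[6] M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[7] H. Gimbert, S. Paul, and B. Srivathsan. A bridge between polynomial optimization and games with imperfect recall. *AAMAS*, 2020.

[8] W. A. Horn. Some fixed point theorems for compact maps and flows in Banach spaces. *Transactions of the AMS*, 149:391–404, 1970.

[9] S. Kakade. A natural policy gradient. *NIPS*, 2001.

[10] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

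[11] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

[12] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48, 1998.

[13] F. S. Melo, S. P. Meyn, and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.

[14] J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

[15] P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

[16] C. Nota and P. S. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

[17] T. J. Perkins and M. D. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. *ICML*, 2002.

[18] T. J. Perkins and D. Precup. A convergent form of approximate policy iteration. *NIPS*, 2002.

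[19] J. Peters and S. Schaal. Natural actor-critic. *Neurocomputing*, 71, 2008.

[20] S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.

[21] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS*, 1999.

[22] P. Wagner. Optimistic policy iteration and natural actor-critic: A unifying view and a non-optimality result. *NIPS*, 2013.

[23] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

[24] K. Young and R. S. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.

[25] S. Zhang, R. Tachet des Combes, and R. Laroche. On the convergence of SARSA with linear function approximation. *ICML*, 2023.
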